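# Approximating multicut below the factor 2 when the demand graph has bounded independence number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum multicut problem in undirected graphs with nonnegative weights, given an upper bound $\alpha\ge 2$ on the independence number of the demand graph $H$. For $k$ terminals, Bertsimas, Teo and Vohra obtained the ratio $2\alpha(H)(1-\frac1k)$. The method of Chekuri and Madan gives the ratio $2$ in time $k^{O(\alpha)}$ times a polynomial. We give a randomized algorithm with expected ratio $2-\frac{1}{4\alpha\ln 2\alpha}$ within the same time bound. We also show that, at the price of a factor $1+\epsilon$ in the ratio, $k^{O(\alpha)}$ can be replaced by $2^{O(\alpha/\epsilon)}$. This gives a ratio below $2$ in fixed-parameter time, and the ratio $2+\epsilon$ in polynomial time when $\epsilon$ is fixed and $\alpha$ is logarithmic in the size of the graph. The bounds hold against a set partitioning relaxation, whose worst case gap we show tends to $2$ as $\alpha$ grows.

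## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with rational edge weights $c\ge0$. Let $H$ be a *demand graph* whose $k$ nodes, the *terminals*, belong to $V$. A *multicut* is a set $D\subseteq E$ such that no component of $G-D$ contains both ends of an edge of $H$. We write $IZ_M$ for the least weight of a multicut and $\alpha(H)$ for the independence number of $H$. The case $\alpha(H)=1$ is the multiway cut problem. For that case Călinescu, Karloff and Rabani [4] achieved the ratio $3/2$, and ratios below $1.3$ are now known (see Brakensiek et al. [2]).

For arbitrary $H$, Garg, Vazirani and Yannakakis [10] gave an $O(\log k)$ approximation. Chawla et al. [7] showed that every constant ratio is NP-hard under the Unique Games Conjecture. Bertsimas, Teo and Vohra [1] proved the bound $2\alpha(H)(1-\frac1k)$ by rounding a linear program with a single random threshold. Steurer and Vishnoi [13] (see also [8]) obtained the ratio $O(\log h)$, where $h\le\alpha(H)$ is the least independence number of a subgraph of $H$ induced by a vertex cover.

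The closest earlier result is due to Chekuri and Madan [8]. They reduce the problem to uniform metric labeling (Kleinberg and Tardos [11]) and obtain the ratio $2$ in time $k^{O(t)}\,\mathrm{poly}$ when $H$ has no induced matching of size $t$. This applies with $t=\alpha(H)+1$. Here and below, $\mathrm{poly}$ is a polynomial in the input length whose degree is an absolute constant.

Ratios below $2$ are known in special cases. When $k$ is fixed, the problem reduces to a bounded number of multiway cut problems [8]. When the weights are all one, $H$ is the complement of $G$, and $\alpha(H)$ is bounded, Cao and Xu [6] obtain $1.92$. For general weighted $G$, we know of no earlier polynomial time ratio that stays bounded away from $2$ as $k$ grows, even for $\alpha(H)=2$. Nor do we know of an absolute constant ratio in time $f(\alpha(H))\,\mathrm{poly}$.

We obtain both. In the following summary, an integer $\alpha\ge\max\{2,\alpha(H)\}$ is given with the input, and ratios refer to the expected weight of the output.

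1. Section 2 describes a set partitioning relaxation, of value $Z_{SP}\le IZ_M$, that can be solved in time $k^{O(\alpha)}\,\mathrm{poly}$.

2. Section 3 rounds this relaxation to a multicut of expected weight at most
$$\Big(2-\frac{1}{4\alpha\ln 2\alpha}\Big)Z_{SP}.$$
For $\alpha=2$, tuning the same algorithm gives a ratio below $1.9$. We stop the rounding of [11] early, and cut what remains with a nonuniform version of the threshold rounding of [1].

3. Section 4 solves the relaxation within a factor $1+\epsilon$, for $0<\epsilon\le1$, in time $2^{O(\alpha/\epsilon)}\,\mathrm{poly}$. Hence the ratio $2-\frac1{8\alpha\ln2\alpha}$ is attainable in time $2^{O(\alpha^2\log\alpha)}\,\mathrm{poly}$. For fixed $\epsilon$, the ratio $2+\epsilon$ is attainable in polynomial time when $\alpha=O(\log n)$. This covers almost all demand graphs on $k$ terminals. In this range the bounds above give either the ratio $O(\log\log n)$ or quasi-polynomial time.

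4. Section 5 gives instances in which $IZ_M/Z_{SP}$ tends to $2$. Thus no bound of the form $2-\Omega(1)$ holds for this relaxation uniformly in $\alpha$.

Section 6 lists some open questions. We claim no improvement for multiway cut itself.

## 2 A set partitioning relaxation

We work in a slightly more general setting, which covers the parameter of [13] when the vertex cover is supplied. Throughout, we are given a set $W\subseteq V(H)$ that meets every demand edge, and an integer $\alpha\ge2$ such that every independent set of $H$ contained in $W$ has at most $\alpha$ nodes. The statements of the introduction are the case $W=V(H)$.

Following Yu and Cheriyan [14], call $S\subseteq V$ *feasible* if it contains no demand edge. The *trace* of $S$ is $S\cap W$. The trace of a feasible set has at most $\alpha$ nodes. Let $\delta(S)$ be the set of edges of $G$ with exactly one end in $S$. With one variable for each nonempty feasible set, consider

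$$
\begin{aligned}
(SP)\qquad Z_{SP}=\min\ \ & Z(\lambda)=\tfrac12\sum_S\lambda_S\,c(\delta(S))\\
\text{subject to}\ \ &\sum_{S\ni u}\lambda_S=1;\quad u\in V,\\
&\lambda_S\ge0 .
\end{aligned}
$$

The components left by a multicut give a solution, so $Z_{SP}\le IZ_M$. The relaxation is not new. It is the labeling relaxation used in [8], written in the form of the cluster LP of Cao et al. [5].

For a solution $\lambda$, nodes $u,v\in V$ and $j\in W$, put
$$x(u,v)=1-\sum_{S\supseteq\{u,v\}}\lambda_S,\qquad y^j(u)=\sum_{S\supseteq\{j,u\}}\lambda_S .$$
The sets containing exactly one of $u,v$ have total weight $2x(u,v)$. Therefore
$$Z(\lambda)=\sum_{(u,v)\in E}c(u,v)x(u,v).$$
Also $y^j(j)=1$, and $y^j(u)=0$ when $(j,u)\in E(H)$. Finally,
$$\sum_{j\in W}|y^j(u)-y^j(v)|\le\sum_{S:\,|S\cap\{u,v\}|=1}\lambda_S\,|S\cap W|\le2\alpha\,x(u,v).\tag{1}$$
Inequality (1) is the one behind the bound of [1]. We shall use the weights $\lambda_S$ as well, so our guarantees refer to $(SP)$ rather than to the relaxation of [1].

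To solve $(SP)$ we group the sets by their traces. For an independent set $I\subseteq W$, let $V_I$ consist of $I$ and the nodes of $V\setminus W$ that have no $H$-neighbor in $I$. Since $W$ meets every demand edge, $V_I$ is feasible. It contains every feasible set with trace $I$. For a family $\mathcal F$ of independent subsets of $W$, consider

$$
\begin{aligned}
(L_{\mathcal F})\qquad\min\ \ &\tfrac12\sum_{(u,v)\in E}c(u,v)\sum_{I\in\mathcal F}|w^I(u)-w^I(v)|\\
\text{subject to}\ \ &\sum_{I\in\mathcal F}w^I(u)=1;\quad u\in V,\\
&w^I(u)=0;\quad u\notin V_I,\\
&w^I(u)\ge0 .
\end{aligned}
$$

**Lemma 1** *Suppose that $(SP)$ has a solution $\lambda^*$ in which every set of positive weight has its trace in $\mathcal F$. Given $\mathcal F$, we can find a solution $\lambda$ of $(SP)$ with $Z(\lambda)\le Z(\lambda^*)$ and at most $n|\mathcal F|$ nonzero entries, in time polynomial in $|\mathcal F|$ and the input length.*

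**Proof :** Setting $w^I(u)=\sum_{S\ni u,\ S\cap W=I}\lambda^*_S$ gives a solution of $(L_{\mathcal F})$. By the triangle inequality its value is at most $Z(\lambda^*)$.

Now compute an optimal solution $w$ by linear programming. For each $I\in\mathcal F$, give each nonempty set $S$ a weight equal to the measure of those $\theta\in(0,1)$ for which $S=\{u:w^I(u)>\theta\}$. At most $n$ sets receive positive weight, and all lie in $V_I$. Let $\lambda$ be the sum of these weights over $I$.

Node $u$ is covered with weight $\sum_Iw^I(u)=1$. The sets separating $u$ from $v$ have weight $\sum_I|w^I(u)-w^I(v)|$. So $\lambda$ solves $(SP)$ and has the same value as $w$. □

Taking all independent subsets of $W$, of which there are at most $(k+1)^\alpha$, solves $(SP)$ in time $k^{O(\alpha)}\,\mathrm{poly}$.

## 3 A two-phase randomized rounding algorithm

The first phase below is the rounding of Kleinberg and Tardos [11], expressed with exponential clocks (compare Buchbinder, Naor and Schwartz [3]) and stopped at a time $\tau>0$. A stopped rounding of this kind, followed by pivoting, has recently been used for correlation clustering [9]. The second phase is the threshold rounding of [1], restricted to the surviving nodes and with a different distribution for the threshold. We count drawing a real random variable as one step.

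**Two-phase rounding algorithm**

1. Given a solution $\lambda$ of $(SP)$, draw an independent exponential variable $T_S$ of rate $\lambda_S$ for every $S$ with $\lambda_S>0$.

2. Assign each node $u$ to the set $S\ni u$ with the smallest $T_S$, provided that $T_S\le\tau$. Let $R$ be the set of unassigned nodes. Let $D_1$ consist of the edges whose ends are neither both in $R$ nor assigned to the same set.

3. Independently draw $U\in(0,1)$ with density
$$f(\theta)=\frac{\tau e^{-\tau\theta}}{1-e^{-\tau}} .$$
Put $S_j=\{u:y^j(u)\ge U\}$. Let $D_2$ consist of the edges that have both ends in $R$ and belong to $\delta(S_j)$ for some $j\in W\cap R$.

4. Return $D=D_1\cup D_2$.

Stopping early saves a term of order $e^{-\tau}$. The second phase, however, cuts an edge only if both the edge and a terminal survive. The density $f$ is chosen so that this costs only about $\alpha\tau e^{-2\tau}$.

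**Theorem 2** *The set $D$ is always a multicut, and every edge $(u,v)$ satisfies*
$$\Pr\{(u,v)\in D\}\le\Big[2-2e^{-\tau}\Big(1-\frac{\alpha\tau}{e^\tau-1}\Big)\Big]x(u,v).\tag{2}$$

**Proof :** A component of $G-D$ lies either in a feasible set or in $R$. Suppose that a component inside $R$ contains a demand edge $(j,u)$, where we may take $j\in W$. Then $j\in S_j$ and $u\notin S_j$. A path from $j$ to $u$ in the component would therefore use an edge of $D_2$, a contradiction. Hence $D$ is a multicut.

Fix an edge $(u,v)$ and write $x=x(u,v)$. The sets meeting $\{u,v\}$ have total weight $1+x$. The edge is in $D_1$ exactly when the smallest clock among these sets is at most $\tau$ and belongs to a set containing just one of $u,v$. The minimum of independent exponential variables is independent of the index attaining it. Thus
$$\Pr\{(u,v)\in D_1\}=\frac{2x}{1+x}\big(1-e^{-\tau(1+x)}\big)=2x\int_0^\tau e^{-t(1+x)}dt\le2x(1-e^{-\tau}).\tag{3}$$

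Next fix $j\in W$, and name the ends of the edge so that $y^j(v)\le y^j(u)$. The sets meeting $\{j,v\}$ have total weight $2-y^j(v)$, so
$$\Pr\{j,u,v\in R\}\le\Pr\{j,v\in R\}=e^{-\tau(2-y^j(v))}.$$
Since $f$ is decreasing,
$$\Pr\{y^j(v)<U\le y^j(u)\}\le\frac{\tau e^{-\tau y^j(v)}}{1-e^{-\tau}}\,|y^j(u)-y^j(v)| .$$
Terminal $j$ puts the edge into $D_2$ only if both of these independent events occur. In the product of the two bounds, $y^j(v)$ cancels from the exponent. Summing over $j$ and using (1),
$$\Pr\{(u,v)\in D_2\}\le\frac{\tau e^{-2\tau}}{1-e^{-\tau}}\sum_{j\in W}|y^j(u)-y^j(v)|\le2x\,e^{-\tau}\frac{\alpha\tau}{e^\tau-1}.\tag{4}$$
Adding (3) and (4) gives (2). □

The factor in (2) tends to $2\alpha$ as $\tau\to0$, which is the bound of [1] without the factor $1-\frac1k$. It tends to $2$ as $\tau\to\infty$, which is the bound of [8]. An intermediate value of $\tau$ does better than both. Put
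$$\rho(\alpha)=2-\frac1{4\alpha\ln2\alpha}.$$

**Theorem 3** *With $\tau=\ln(4\alpha\ln2\alpha)$, the algorithm satisfies $E[c(D)]\le\rho(\alpha)Z(\lambda)$ for every solution $\lambda$ of $(SP)$. In particular, in time $k^{O(\alpha)}\,\mathrm{poly}$ we obtain a random multicut $D$ with*
$$IZ_M\le E[c(D)]\le\rho(\alpha)Z_{SP}\le\rho(\alpha)\,IZ_M .$$

**Proof :** Let $\ell=\ln2\alpha$. Then $e^\tau=4\alpha\ell$ and $\tau=\ell+\ln2\ell$. Using $\ln\ell\le\ell-1$ and $\alpha\ge2$,
$$e^\tau-2\alpha\tau=2\alpha(\ell-\ln2\ell)\ge4(1-\ln2)>1 .$$
Hence $\alpha\tau/(e^\tau-1)\le\frac12$, and the factor in (2) is at most $2-e^{-\tau}=\rho(\alpha)$. Multiply (2) by $c(u,v)$ and sum over the edges. For the second statement, apply the algorithm to the optimal solution computed in Section 2. □

**Remark:** For a particular $\alpha$ one can tune $\tau$ in (2). The choice $\tau=2$ gives a ratio below $1.9$ for $\alpha=2$, and $\tau=2.7$ gives a ratio below $1.945$ for $\alpha=3$.

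## 4 Solving the relaxation in single exponential time

We now remove $\alpha$ from the exponent of $k$. Fix a rational $\epsilon\in(0,1]$ and put $\gamma=\epsilon/(3\alpha)$.

**Theorem 4** *A solution $\lambda$ of $(SP)$ with $Z(\lambda)\le(1+\epsilon)Z_{SP}$ can be computed deterministically in time $2^{O(\alpha/\epsilon)}\,\mathrm{poly}$.*

We show that a nearly optimal solution uses only sets that are well connected internally. We then list the traces of all such sets and apply Lemma 1. The first step is in the spirit of expander decompositions, and of the preclustering used in [5] to solve the cluster LP.

Edges of weight zero do not affect $(SP)$, so we delete them. The program then separates over the components of $G$, because a feasible set can be split along the components at no cost. We may therefore assume that $G$ is connected and $c>0$.

### 4.1 Cohesive sets

Put
$$g(S)=\Big(1+\frac\epsilon\alpha|S\cap W|\Big)c(\delta(S)).$$
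Call a feasible set $S$ *cohesive* if $g(S)\le g(A)+g(S\setminus A)$ for every $A\subseteq S$.

**Lemma 5** *$(SP)$ has a solution of value at most $(1+\epsilon)Z_{SP}$ that uses only cohesive sets.*

**Proof :** For a feasible $S$, choose a partition $A_1,\dots,A_r$ of $S$ that minimizes $\sum_ig(A_i)$. By minimality each part is cohesive, and
$$\sum_ic(\delta(A_i))\le\sum_ig(A_i)\le g(S)\le(1+\epsilon)c(\delta(S)).$$
In an optimal solution, replace every set $S$ by its parts, each with weight $\lambda_S$. □

We next relax cohesion to a convex condition. For $p\in[0,1]^V$ and $X\subseteq V$, define
$$K_p(X)=\sum_{(u,v)\in\delta(X)}c(u,v)\min\{p_u,p_v\},\qquad B_p(X)=\sum_{u\in X}\ \sum_{v:(u,v)\in E}c(u,v)\max\{p_u-p_v,0\}.$$
When $p$ is the incidence vector of $S$, $K_p(X)$ is the weight of the edges between $S\cap X$ and $S\setminus X$. Likewise $B_p(X)$ is the weight of the edges between $S\cap X$ and $V\setminus S$.

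Let $s\le\min\{\alpha,|W|\}$, let $I\subseteq W$ have $a$ nodes with $1\le a<s$, and put $b=s-a$. Define $Q(I,s)$ as the set of $p\in[0,1]^V$ that equal $1$ on $I$ and satisfy
$$K_p(X)\ge\gamma\big[\,b\,B_p(X)+a\,B_p(V\setminus X)\,\big]\qquad\text{for all }X\text{ with }X\cap W=I.\tag{5}$$

**Lemma 6** *If $S$ is cohesive, $|S\cap W|=s$ and $I\subseteq S$, then the incidence vector of $S$ belongs to $Q(I,s)$. Moreover, $Q(I,s)$ is the projection of an explicit polyhedron of polynomial size.*

**Proof :** Let $p$ be the incidence vector of $S$, and let $X\cap W=I$. Write $K=K_p(X)$, $B=B_p(X)$, $B'=B_p(V\setminus X)$ and $\sigma=\epsilon/\alpha$. Cohesion applied to $A=S\cap X$ says that
$$(1+\sigma s)(B+B')\le(1+\sigma a)(K+B)+(1+\sigma b)(K+B').$$
This rearranges to $(2+\sigma s)K\ge\sigma(bB+aB')$. Since $\sigma s\le1$ and $\gamma=\sigma/3$, inequality (5) follows.

For the second statement, introduce edge variables $z(u,v)\ge0$ with $z(u,v)\le p_u$ and $z(u,v)\le p_v$. Put $r_u=\sum_vc(u,v)(p_u-z(u,v))$ and $r(X)=\sum_{u\in X}r_u$. Form a network on $V$, a source and a sink, as follows.

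- Each edge $(u,v)$ has capacity $c(u,v)z(u,v)$ in both directions.
- Each node $u$ has an arc of capacity $\gamma b\,r_u$ from the source and an arc of capacity $\gamma a\,r_u$ to the sink.
- There are arcs of infinite capacity from the source to $I$, and from $W\setminus I$ to the sink.

By the max-flow min-cut theorem, a flow of value at least $\gamma s\,r(V)$ exists if and only if
$$\sum_{(u,v)\in\delta(X)}c(u,v)z(u,v)\ge\gamma\big[\,b\,r(X)+a\,r(V\setminus X)\,\big]\qquad\text{for all }X\text{ with }X\cap W=I.$$
Increasing $z$ preserves these inequalities, and at $z(u,v)=\min\{p_u,p_v\}$ they are exactly (5). So (5) holds if and only if such a $z$ and such a flow exist. This is a system of polynomially many linear constraints on $p$, $z$ and the flow. □

### 4.2 Every fractional point has a heavy terminal

The key property of $Q(I,s)$ is that its points cannot be spread thinly over $W\setminus I$. The proof integrates over level sets, much as in region growing [10].

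**Lemma 7** *Every $p\in Q(I,s)$ satisfies*
$$\max_{t\in W\setminus I}p_t\ \ge\ \mu_a:=\exp\Big(-\frac1{\gamma\sqrt{a(s-a)}}\Big).$$

**Proof :** Let $\mu$ denote the maximum. We may assume $\mu<1$. Put
$$X_\theta=\{u:p_u>\theta\},\qquad\beta(\theta)=c(\delta(X_\theta)),\qquad F(\theta)=\int_\theta^1\beta(\theta')\,d\theta' .$$
Let $L=F(0)=\sum_{(u,v)\in E}c(u,v)|p_u-p_v|=B_p(V)$. Since $p$ is not constant, $G$ is connected and $c>0$, we have $L>0$.

Fix $\theta\in(\mu,1)$, so that $X_\theta\cap W=I$. Let
$$\Delta=\sum_{(u,v)\in\delta(X_\theta)}c(u,v)\big(\theta-\min\{p_u,p_v\}\big)\ge0 .$$
Comparing the contributions of each edge gives
$$K_p(X_\theta)=\theta\beta(\theta)-\Delta,\qquad B_p(X_\theta)=F(\theta)+\Delta,\qquad B_p(V\setminus X_\theta)=L-F(\theta)-\Delta .$$
Substituting into (5),
$$\theta\beta(\theta)\ge\gamma\big[bF(\theta)+a(L-F(\theta))\big]+(1+\gamma b-\gamma a)\Delta .$$
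The last term is nonnegative because $\gamma a\le1$, so we drop it. The expression in square brackets is at least $L>0$. Divide by it and by $\theta$, and integrate over $(\mu,1)$. With the substitution $\phi=F(\theta)/L$ we get
$$\gamma\int_\mu^1\frac{d\theta}\theta\le\int_\mu^1\frac{\beta(\theta)\,d\theta}{bF(\theta)+a(L-F(\theta))}\le\int_0^1\frac{d\phi}{b\phi+a(1-\phi)} .$$
By the Cauchy–Schwarz inequality, the last integral is at most
$$\Big(\int_0^1\frac{d\phi}{(b\phi+a(1-\phi))^2}\Big)^{1/2}=\frac1{\sqrt{ab}} .$$
Hence $\mu>0$ and $\gamma\ln(1/\mu)\le1/\sqrt{ab}$. □

### 4.3 Listing the traces

Write $\|p\|^2=\sum_{t\in W}p_t^2$. Start with $\mathcal F=\{\emptyset\}$. For every $s$ with $1\le s\le\min\{\alpha,|W|\}$ and every $j\in W$, run the following procedure from
$$I=\{j\},\qquad C=\Big\{p\in[0,1]^V:\sum_{t\in W}p_t\le s\Big\}.$$

**Procedure Search$(I,C)$**

1. If $|I|=s$, then add $I$ to $\mathcal F$ if it is independent in $H$, and return in either case.

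2. Let $C'=C\cap Q(I,s)$. If $C'$ is empty, return.

3. Find $p\in C'$ minimizing $\|p\|^2$, and a terminal $t\in W\setminus I$ maximizing $p_t$.

4. *Accept* $t$ by calling Search$(I\cup\{t\},\,C')$. Then *reject* $t$ by calling Search$(I,\,\{q\in C':q_t=0\})$.

**Lemma 8** *The procedure runs in total time $2^{O(\alpha/\epsilon)}\,\mathrm{poly}$. The resulting family $\mathcal F$ has at most $k\,2^{O(\alpha/\epsilon)}$ members and contains the trace of every cohesive set.*

**Proof :** By Lemma 7, the terminal chosen in step 3 has $p_t\ge\mu_{|I|}>0$. So no terminal is chosen twice on a path of the recursion, and the depth is at most $k$. By Lemma 6, each $C'$ then has a linear description of polynomial size, with auxiliary variables. Convex quadratic programs with rational data are solvable exactly in polynomial time (Kozlov, Tarasov and Khachiyan [12]). Hence the work done in one call is polynomial.

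Let $S$ be cohesive, with nonempty trace $J$. Consider a run with $s=|J|$ and $j\in J$. Follow the path that accepts $t$ when $t\in J$ and rejects it otherwise. Along this path $I\subseteq J$, and by Lemma 6 the incidence vector of $S$ remains in $C'$. The path therefore cannot end in step 2. It ends in step 1 with $I=J$, so $J\in\mathcal F$.

It remains to count the calls in one run. Say that a call *branches* if it reaches step 3. Let $p$ and $p'$ be the minimizers at a branching call and at a branching child. The point $p'$ lies in the convex set over which $p$ minimizes $\|\cdot\|^2$. Hence $\sum_{t\in W}p_t(p'_t-p_t)\ge0$, and
$$\|p'\|^2\ge\|p\|^2+\|p'-p\|^2 .$$
Thus the minimum never decreases along a path. A rejection made when $|I|=i$ increases it by at least $\mu_i^2$, since one coordinate falls from at least $\mu_i$ to $0$. On the other hand, $\|p\|^2\le\sum_{t\in W}p_t\le s$ always.

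A branching call is determined by $a=|I|$ and the numbers $n_1,\dots,n_a$, where $n_i$ counts the rejections made on its path while $|I|=i$. We have just shown that $\sum_in_i\mu_i^2\le s$. The number of branching calls is therefore at most
$$\sum_{a=1}^{s-1}\ \sum_{n_1,\dots,n_a\ge0}e^{\,s-\sum_in_i\mu_i^2}\le s\,e^s\prod_{i=1}^{s-1}\frac1{1-e^{-\mu_i^2}}\le s\,(2e)^s\prod_{i=1}^{s-1}\mu_i^{-2},$$
where we used $1-e^{-\xi}\ge\xi/2$ for $0\le\xi\le1$. Finally,
$$\sum_{i=1}^{s-1}\frac1{\sqrt{i(s-i)}}\le2\sqrt{\frac2s}\sum_{1\le i\le s/2}\frac1{\sqrt i}\le4 ,$$
so $\prod_i\mu_i^{-2}\le e^{8/\gamma}=e^{24\alpha/\epsilon}$.

Each branching call has two children, so one run makes $2^{O(\alpha/\epsilon)}$ calls. There are at most $k\alpha$ runs. □

**Proof of Theorem 4 :** Compute $\mathcal F$ by Lemma 8. It contains the traces of all sets in the solution given by Lemma 5. Now apply Lemma 1. □

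### 4.4 The resulting approximation algorithms

**Theorem 9** *Given $W$ and $\alpha$ as in Section 2 and a rational $\epsilon\in(0,1]$, a random multicut of expected weight at most*
$$(1+\epsilon)\Big(2-\frac1{4\alpha\ln2\alpha}\Big)Z_{SP}$$
*can be found in time $2^{O(\alpha/\epsilon)}\,\mathrm{poly}$. In particular:*

*(a) the expected ratio $2-\frac1{8\alpha\ln2\alpha}$ is attainable in time $2^{O(\alpha^2\log\alpha)}\,\mathrm{poly}$;*

*(b) for fixed $\epsilon$ and $\alpha=O(\log n)$, the expected ratio $2+\epsilon$ is attainable in polynomial time.*

**Proof :** Round the solution of Theorem 4 by Theorem 3. For (a), take $\epsilon=1/\lceil16\alpha\ln2\alpha\rceil$ and use $(1+\epsilon)\rho(\alpha)\le\rho(\alpha)+2\epsilon$. For (b), use $\epsilon/2$ in place of $\epsilon$. □

**Remark:** Let $s=\lceil2\log_2k\rceil+3$. The fraction of graphs on $k$ labeled nodes that have an independent set of size $s$ is at most $k^s2^{-s(s-1)/2}\le2^{-s}\le k^{-2}$. So part (b) applies to all but a $k^{-2}$ fraction of the demand graphs on $k$ terminals, whatever the graph $G$ and its weights.

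## 5 A lower bound on the gap of the relaxation

The improvement over $2$ in Theorem 3 vanishes as $\alpha$ grows. We show that this is unavoidable for $(SP)$. The construction averages many copies of the clique in the gap example for uniform labeling of [11], and uses a Kneser-type demand graph.

**Theorem 10** *For every integer $m\ge3$ there is an instance with $\alpha(H)\le2^{O(m^3\log m)}$, $Z_{SP}\le(m+1)/2$ and $IZ_M\ge m-2$. Its gap $IZ_M/Z_{SP}$ is thus at least $2-\frac6{m+1}$.*

**Proof :** Let $N=m^2(m+1)^{m^2}$. The nodes are the multisets of size $m$ drawn from $\{1,\dots,N\}$. Two nodes form a demand edge when they have no common element. Then $\alpha(H)\le N^m=2^{O(m^3\log m)}$.

Let $\xi_0,\dots,\xi_m$ be independent and uniform in $\{1,\dots,N\}$. Let $Y_i$ be the multiset formed by all of them except $\xi_i$. The weight of the edge between distinct nodes $Y,Y'$ is the expected number of pairs $i<j$ with $\{Y_i,Y_j\}=\{Y,Y'\}$.

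For each element $\ell$ and each $1\le r\le m$, the nodes containing at least $r$ copies of $\ell$ form a feasible set. Give each such set weight $1/m$. Every node lies in exactly $m$ of them, so this is a solution of $(SP)$. Every edge of positive weight has $x=1/m$. Hence $Z_{SP}\le\binom{m+1}2/m=(m+1)/2$.

Now take a multicut, and call the components it leaves *parts*. Let $q$ be the probability that $Y_0,\dots,Y_m$ all lie in one part. When they do not, at least $m$ of the pairs $i<j$ are separated. So the multicut has weight at least $m(1-q)$, and it suffices to show that $q\le2/m$.

Write $\xi=(\xi_1,\dots,\xi_m)$, and let $\xi_{-i}$ be $\xi$ with its $i$th entry removed. For $1\le i\le m$, let $\pi_i$ be the probability, given $\xi$, that $Y_i$ lies in the part of $Y_0$. Define $A=A(\xi)$ to be the part of $Y_0$ if all $\pi_i\ge1/m$, and a special symbol $*$ otherwise. Then
$$q\le\frac1m+\Pr\{A\ne*\}.$$

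Given $\xi_{-i}$, at most $m$ parts contain $Y_i$ with probability at least $1/m$. Since $Y_i$ does not depend on $\xi_i$, the variable $A$ can then take at most $m+1$ values. We apply the standard argument behind Han's inequality, writing $\mathrm{Ent}$ for Shannon entropy. By the chain rule and independence,
$$
\begin{aligned}
\mathrm{Ent}(A)&=\sum_{i=1}^m\big[\mathrm{Ent}(\xi_i)-\mathrm{Ent}(\xi_i\mid A,\xi_1,\dots,\xi_{i-1})\big]\\
&\le\sum_{i=1}^m\big[\mathrm{Ent}(\xi_i\mid\xi_{-i})-\mathrm{Ent}(\xi_i\mid A,\xi_{-i})\big]\\
&=\sum_{i=1}^m\mathrm{Ent}(A\mid\xi_{-i})\ \le\ m\ln(m+1).
\end{aligned}
$$

On the other hand, every node of a part shares an element with any fixed node of that part. So each part contains $Y_0$ with probability at most $m^2/N$, and
$$\mathrm{Ent}(A)\ge\Pr\{A\ne*\}\ln\frac N{m^2}=\Pr\{A\ne*\}\,m^2\ln(m+1).$$
Therefore $\Pr\{A\ne*\}\le1/m$ and $q\le2/m$. □

## 6 Concluding remarks

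For every fixed bound on the independence number of the demand graph, multicut admits a randomized approximation ratio strictly below $2$. The running time is a polynomial whose degree does not depend on that bound.

Three questions remain open. First, Theorems 3 and 10 place the worst case gap of $(SP)$, for large $\alpha$, between
$$2-O\Big(\Big(\frac{\log\log\alpha}{\log\alpha}\Big)^{1/3}\Big)\qquad\text{and}\qquad2-\Omega\Big(\frac1{\alpha\log\alpha}\Big),$$
and we do not know the true rate. Second, Theorem 10 concerns one relaxation and is not a hardness result. A stronger relaxation might give a single constant below $2$ for all fixed $\alpha$. Third, the algorithm of [8] applies to the larger class of demand graphs without large induced matchings. Our arguments need small traces, and we do not know whether either improvement extends to that class.

## References

[1] D. Bertsimas, C. Teo and R. Vohra, Nonlinear formulations and improved randomized approximation algorithms for multiway and multicut problems, Working paper 3838-95-MSA, MIT, 1995.

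[2] J. Brakensiek, N. Huang, A. Potechin and U. Zwick, Improved approximation algorithms for multiway cut by large mixtures of new and old rounding schemes, arXiv:2603.28700, 2026.

[3] N. Buchbinder, J. Naor and R. Schwartz, Simplex partitioning via exponential clocks and the multiway cut problem, *45th Annual ACM STOC*, 2013.

[4] G. Călinescu, H. Karloff and Y. Rabani, An improved approximation algorithm for multiway cut, *Journal of Computer and System Sciences*, 60, 564-574, 2000.

[5] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman and L. Vogl, Understanding the cluster linear program for correlation clustering, *56th Annual ACM STOC*, 1605-1616, 2024.

[6] Y. Cao and Y. Xu, Cluster deletion is as hard to approximate as vertex cover, arXiv:2608.04883, 2026.

[7] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani and D. Sivakumar, On the hardness of approximating multicut and sparsest-cut, *Computational Complexity*, 15, 94-114, 2006.

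[8] C. Chekuri and V. Madan, Approximating multicut and the demand graph, *28th Annual ACM-SIAM SODA*, 2017; arXiv:1607.07200.

[9] *Correlation clustering beyond the integrality gap of the cluster LP*, preprint, arXiv:2612.40007.

[10] N. Garg, V. Vazirani and M. Yannakakis, Approximate max-flow min-(multi)cut theorems and their applications, *SIAM Journal on Computing*, 25, 235-251, 1996.

[11] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, *Journal of the ACM*, 49, 616-639, 2002.

[12] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Computational Mathematics and Mathematical Physics*, 20(5), 223-228, 1980.

[13] D. Steurer and N. Vishnoi, Connections between unique games and multicut, ECCC Report TR09-125, 2009.

[14] B. Yu and J. Cheriyan, Approximation algorithms for feasible cut and multicut problems, *3rd Annual European Symposium on Algorithms*, 1995.
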